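# Incompleteness of the Devil's Staircase in the Relaxed Minimum Vertex Cover Problem on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground-state cover ratio of the minimum vertex cover problem with a finite penalty coefficient $\gamma$ is studied rigorously on Erdős–Rényi graphs of mean degree $c$. Replica-symmetric calculations show this ratio rising through a devil's staircase of jumps at rational $\gamma$. We ask whether the staircase is complete, that is, whether the jumps add up to the whole rise. It is complete for $c<1$, and for every $c$ when $\gamma$ is small enough. We prove that on every fixed interval $[\gamma_1,\gamma_2]\subset(0,1]$ it is incomplete once $c$ is large. The cover ratio rises there by $c^{-1-\gamma_1+o(1)}$, with an explicit prefactor, while all jumps together contribute at most $c^{-2+o(1)}$. Almost all of the rise is therefore continuous, although the temperature is zero and the couplings are discrete.

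## I. INTRODUCTION

A constrained optimization problem is often passed to a solver in unconstrained form, with a fixed price for each violated constraint [1,2]. When the price is lowered, the optimum begins to trade cost for violations. Methods that adjust the price during the search move along this trade-off curve, so its shape is of practical as well as theoretical interest.

For the minimum vertex cover (MVC) problem on Erdős–Rényi (ER) graphs, the curve was computed by Dote and Hukushima [3] under the replica-symmetric (RS) ansatz, extending the hard-constraint analysis of Ref. [4]. At mean degree $c=2$ they found large jumps of the cover ratio at $\gamma=1,1/2,1/3,\dots$ and smaller ones at values such as $2/3$ and $3/4$. They attributed the jumps to finite clusters in which covered vertices are exchanged for violated edges, and argued that the curve resembles a devil's staircase. Jumps at rational fields are also known in diluted antiferromagnets [5].

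In the theory of modulated phases, a devil's staircase is called *complete* if its steps account for its entire variation [6,7]. For MVC, completeness would mean that the jumps describe the whole response of the ground state to the penalty. To our knowledge, this question has not been considered.

Existing results on the ground-state energy do not decide it. Moment methods estimate the size of the largest independent set [8–10] and of the largest sparse subgraph [11]. However, every monotone function is a uniform limit of step functions, so no such approximation can establish incompleteness. Exact formulas are known for independent sets in regular graphs of large degree [12], and the Mézard–Parisi formula has recently been proved for a class of diluted spin glasses [13,14]. The former concern hard constraints, and the latter is a variational formula that does not display the fine structure of its derivative.

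The purpose of this study is to prove that the staircase is incomplete at large mean degree. We compute the total rise by a truncated second-moment method. We then bound every individual jump, at fixed $c$, accurately enough to sum over all $\gamma$. For this bound, the two states that coexist at a jump are placed in two weakly coupled halves of one graph. The interpolation method [15–18] forces the halves to have the same distribution of local fields, so they can differ only on vertices whose field is nearly zero. We show that these vertices form rare, small clusters. This last step uses the overlap gap of large independent sets [10,19] and a random tie-breaking in the spirit of the isolation lemma [20].

Section II defines the model and states the results. Section III treats the complete regime and the ground-state energy at large $c$. Section IV introduces the coupled system, Sec. V describes its low-lying excitations, and Sec. VI bounds the jumps. Section VII concludes. The moment calculations are completed in the appendices.

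## II. MODEL AND MAIN RESULTS

### A. MVC with a penalty

We describe a state of a graph $G$ with $N$ vertices by its set $S$ of *uncovered* vertices. Let $e(S)$ be the number of edges inside $S$. The energy of Ref. [3] is then $N-H(S)$, where

$$H(S)=|S|-\gamma\,e(S),\qquad H^*=\max_S H(S).$$

Each pair of distinct vertices is joined by an independent Poisson number of edges with mean $c/N$. Edges and degrees are counted with multiplicity. This graph can be coupled to the usual ER graph so that the two differ in $O(1)$ edges on average. All limits below are therefore the same for both.

The *local field* of a vertex is

$$h_i=\max_{S\ni i}H(S)-\max_{S\not\ni i}H(S),$$

and we put $u_i=\min(\gamma,h_i^+)$. If an edge $ij$ is added, a state must pay $\gamma$, omit $i$, or omit $j$. Hence

$$H^*(G)-H^*(G+ij)=\min(u_i,u_j)=\int_0^\gamma \mathbf 1\{h_i>z\}\,\mathbf 1\{h_j>z\}\,dz. \tag{1}$$

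The same identity holds with arbitrary vertex weights.

We use two general results. First, Salez [18, Theorem 1 and the remarks following it] proved convergence per vertex on ER graphs for every graph parameter that is additive over disjoint unions and whose edge increments are bounded and form a conditionally negative semidefinite matrix. By Eq. (1), this applies to $H^*$, so

$$F(\gamma)=\lim_{N\to\infty}\mathbb E H^*/N$$

exists.

Second, let $X\ge0$ be a function of independent variables, and suppose there are functions $X_i$, not depending on the $i$th variable, with $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le X$. Then [21]

$$\mathbb P(|X-\mathbb EX|\ge x)\le 2\exp\!\Big(-\frac{x^2}{2\,\mathbb EX+x}\Big). \tag{2}$$

This applies to $X=H^*$. The $i$th variable lists the edges from $i$ to earlier vertices, and $X_i=H^*(G-i)$. For a maximizer $S$, the difference $X-X_i$ vanishes if $i\notin S$ and is at most $1-\gamma\deg_S(i)$ otherwise. These bounds sum to $|S|-2\gamma e(S)\le X$.

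### B. Completeness of the staircase

The function $F$ is convex and nonincreasing. The one-sided penalty and cover ratios are

$$\nu(\gamma\pm)=-F'(\gamma\pm),\qquad \rho(\gamma\pm)=1-F(\gamma)-\gamma\,\nu(\gamma\pm).$$

Where $F$ is differentiable, these are the limiting numbers of violated edges and covered vertices, divided by $N$, in every ground state. As measures, $d\rho=\gamma F''\ge0$. The jump at $\gamma$ and the rise over $I=[\gamma_1,\gamma_2]$ are

$$J(\gamma)=\rho(\gamma+)-\rho(\gamma-),\qquad \Delta(I)=\rho(\gamma_2+)-\rho(\gamma_1-).$$

The staircase is *complete on $I$* if $\sum_{\gamma\in I}J(\gamma)=\Delta(I)$.

**Theorem 1.** *Fix $0<\gamma_1<\gamma_2\le1$ and let $I=[\gamma_1,\gamma_2]$. There is a constant $C$ such that, for all sufficiently large $c$, we have $\Delta(I)>0$ and*

$$\frac{1}{\Delta(I)}\sum_{\gamma\in I}J(\gamma)\le\frac{(\ln c)^C}{c^{\,1-\gamma_1}}.$$

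*In particular, the staircase is incomplete on $I$ for all sufficiently large $c$.*

The limit $N\to\infty$ is always taken first. The symbol $o(\cdot)$ and the phrase "with high probability" (w.h.p.) refer to this limit, and $o_c(\cdot)$ refers to $c\to\infty$. We write

$$\ell=\ln c,\qquad \phi(s)=-s\ln s-(1-s)\ln(1-s),\qquad \psi(s)=\phi(s)-cs^2/2.$$

Let $\alpha$ be the positive root of $\psi$. Thus $1-\alpha$ is the first-moment bound $x_l(c)$ on the minimum cover ratio [3,22]. Put $y=-\psi'(\alpha)$. The equation $\psi(\alpha)=0$ gives

$$\alpha=(2+o_c(1))\frac{\ell}{c},\qquad c\alpha=2\ln\frac e\alpha+O(\alpha),\qquad y=\ln\frac{e^2}{\alpha}+O(\alpha). \tag{3}$$

Finally, define

$$b(\gamma)=\frac{c\alpha^2}{2}\,e^{-\gamma y}=(1+o_c(1))\,\frac{2\ell^2}{c}\Big(\frac{2\ell}{e^2c}\Big)^{\gamma}.$$

Theorem 1 follows from separate estimates of the rise and of the jumps.

**Theorem 2.** *Uniformly for $\gamma$ in compact subsets of $(0,1)$,*

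$$F(\gamma)=\alpha+(1+o_c(1))\frac{b(\gamma)}{y},\qquad \nu(\gamma\pm)=(1+o_c(1))\,b(\gamma),$$

$$\rho(\gamma\pm)=1-\alpha-(1+o_c(1))\,\gamma\, b(\gamma).$$

**Theorem 3.** *Let $p(\gamma)$ be the numerator of $\gamma$ in lowest terms, with $p(\gamma)=\infty$ for irrational $\gamma$. For each $\gamma_1\in(0,1]$ there are $C$ and $c_0$ such that, for $c\ge c_0$ and all $\gamma\in[\gamma_1,1]$,*

$$J(\gamma)\le 2^{-p(\gamma)}\,\frac{\ell^{C}}{c^2}.$$

*Proof of Theorem 1.* For any fixed $\gamma'\in(0,1)$, convexity and Theorem 2 give

$$F(1)\ge F(\gamma')-(1-\gamma')\,\nu(\gamma'+)\ge\alpha-O(b(\gamma')). \tag{4}$$

Take $\gamma_1<\gamma'<\gamma_2$. Since $\rho(\gamma'+)\le\rho(\gamma_2+)\le1-F(1)$, we obtain

$$\Delta(I)=(1+o_c(1))\,\gamma_1b(\gamma_1)\ge c^{-1-\gamma_1}.$$

At most $p/\gamma_1$ fractions in $I$ have numerator $p$. By Theorem 3, the jumps in $I$ therefore sum to at most $2\ell^C/(\gamma_1c^2)$. ∎

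## III. GROUND-STATE PROPERTIES

This section first identifies a regime in which the staircase is complete. It then gives the basic estimates for large mean degree.

### A. Complete staircase at weak penalty

**Proposition 4.** *Let $D$ be Poisson with mean $c$. If $c\,\mathbb P(D\ge1/\gamma_0-2)<1$, the staircase is complete on every closed interval in $(0,\gamma_0)$.*

*Proof.* Let $V_0$ be the set of vertices of degree less than $1/\gamma_0$. For $\gamma\le\gamma_0$, every maximizer contains $V_0$. Hence $H^*=|V_0|-\gamma e(V_0)+\sum_Wf_W(\gamma)$, where $W$ runs over the components of $G-V_0$ and

$$f_W(\gamma)=\max_{S\subset W}\big[\,|S|-\gamma e(S)-\gamma e(S,V_0)\big]\in[0,|W|].$$

Here $e(S,V_0)$ counts the edges between the two sets. Each $f_W$ is convex and piecewise linear with rational breakpoints.

The graph converges locally to the Poisson Galton–Watson tree. In this tree, the expected number of paths of length $k$ that start at the root and avoid $V_0$ is at most $c^k\,\mathbb P(D\ge1/\gamma_0-2)^{k-1}$, which tends to zero. The component $W$ of the root is therefore finite almost surely. It follows that, on $(0,\gamma_0)$, $F$ is an affine function plus $\mathbb E[f_W/|W|\,;\ \text{root}\notin V_0]$. By Tonelli's theorem, $F''$ is carried by the rationals. ∎

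The hypothesis holds for every $\gamma_0$ when $c<1$. For large $c$, it holds with $1/\gamma_0=c+2\sqrt{c\ln c}$. At large mean degree, the same staircase thus has both a complete and an incomplete part.

### B. Large mean degree

Put $\tau=e^{-\gamma y}$. The sum of $\tau^{e(S)}$ over all sets of size $sN$ has expectation

$$\exp\!\big(N[\psi(s)+\tau cs^2/2]+o(N)\big). \tag{5}$$

Since $\psi''\le-c$, we have $\psi(s)\le-y(s-\alpha)-c(s-\alpha)^2/2$. Markov's inequality now shows that w.h.p. every set $S$, with $s=|S|/N$, satisfies

$$y\Big(\frac{H(S)}N-\alpha\Big)\le\frac c2\big[\tau s^2-(s-\alpha)^2\big]+o(1). \tag{6}$$

*Proof of Theorem 2.* Maximizing Eq. (6) over $s$ gives $F\le\alpha+b/(y(1-\tau))$. Appendix B proves the matching bound $F\ge\alpha+(1-o_c(1))b/y$. For fixed $\eta>0$, we have $b(\gamma\pm\eta/y)=e^{\mp\eta}b(\gamma)$. Comparing the derivatives of the convex function $F$ with its difference quotients gives

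$$\frac{1-e^{-\eta}}{\eta}-o_c(1)\le\frac{\nu(\gamma\pm)}{b(\gamma)}\le\frac{e^{\eta}-1}{\eta}+o_c(1).$$

Letting $\eta\to0$ gives the formula for $\nu$. The formula for $\rho$ follows because $y\to\infty$. ∎

We also need the geometry of nearly optimal states. From now on, let

$$\theta=\frac1{c\ell}.$$

**Lemma 5.** *Fix $\gamma_1\in(0,1]$ and let $c$ be large. W.h.p., every set with $|S|-\gamma_1e(S)\ge(\alpha-c^{-5/4})N$ satisfies $\big||S|-\alpha N\big|\le\theta N$ and $e(S)\le\theta N$. Moreover, any two such sets satisfy*

$$|S\cap S'|\le\theta N\qquad\text{or}\qquad|S\triangle S'|\le\theta N.$$

This is a version of the overlap gap of Refs. [10,19]. It is proved in Appendix A.

## IV. TWO WEAKLY COUPLED BLOCKS

We now begin the proof of Theorem 3. In Secs. IV–VI, $\gamma\in[\gamma_1,1]$, and $c$ is fixed and sufficiently large in terms of $\gamma_1$. Constants denoted by $C$ depend only on $\gamma_1$.

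### A. The coupled system

Let $N$ be even. Divide the vertices into equal blocks $V_\pm$, with labels $\chi_i=\pm1$. For $t\in[0,1]$, join $i$ and $j$ by a Poisson number of edges with mean

$$\lambda_{ij}=\frac cN\big[1+(1-t)\chi_i\chi_j\big]\le\frac{2c}{N}.$$

At $t=0$ the blocks are independent ER graphs of mean degree $c$. At $t=1$ they form a single ER graph. We replace $H$ by

$$H(S)=\sum_{i\in S}w_i-\gamma e(S),\qquad w_i=1+\delta\chi_i-\omega_i,\qquad 0\le\delta\le c^{-2}.$$

The $\omega_i$ are independent of each other and of the graph. With probability $K/N$, vertex $i$ is an *impurity* and $\omega_i$ is uniform on $(0,1/K)$. Otherwise $\omega_i=0$. Here $K=2cn$ for an integer $n\ge8$ that does not depend on $N$. All weights lie in $[0.9,1.1]$, and the impurities change $\mathbb EH^*$ by $O(1)$.

Let $S^*$ be the first maximizer in a fixed ordering of the subsets. For $0<\varepsilon<\gamma_1/10$, put

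$$\mathcal G=\{S:H(S)\ge H^*-\varepsilon\},\qquad U=\{i:|h_i|\le\varepsilon\}=\bigcup_{S\in\mathcal G}(S\triangle S^*).$$

The vertices common to all members of $\mathcal G$ are those with $h_i>\varepsilon$. If $S\in\mathcal G$, all degrees in $G[S]$ are at most $2/\gamma_1$, since deleting a vertex cannot increase $H$ by more than $\varepsilon$.

Suppose that $t\le c^{-3}$. The graph can be coupled to the graph at $t=0$ so that w.h.p. they differ in at most $c^{-2}N$ edges. Then $H$ is uniformly within $3c^{-2}N$ of the sum of the unweighted objective functions of the two independent blocks. By Eq. (2), w.h.p. every $S$ with $H(S)\ge H^*-c^{-2}N$ has value at least $(F(\gamma)-O(c^{-2}))N/2$ in each block. Equation (4) with $\gamma'=1/2$ gives $F(\gamma)\ge\alpha-c^{-3/2+o_c(1)}$. *Lemma 5, with $N/2$ in place of $N$, therefore applies to all such sets in each block.*

Call $S$ *typical* if

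$$\big||S\cap V_\pm|-\alpha N/2\big|\le\theta N/2,\qquad e(S)\le2\theta N,$$

and all degrees in $G[S]$ are at most $2/\gamma_1$. This property depends only on $S$ and $G[S]$. For $t\le c^{-3}$, the set $S^*$ is typical w.h.p.

### B. Unequal densities and equal field distributions

A jump makes the two blocks differ in density, however small $\delta$ is. Their field distributions nevertheless agree as $\delta\to0$.

**Lemma 6.** *Let $\delta>0$. For every $t\in[0,1]$,*

$$\frac1N\,\mathbb E\sum_{i\in S^*}\chi_i\ge\frac{J(\gamma)}2-o(1). \tag{7}$$

*For every $x\in[-1,1]$,*

$$\int_0^1\Big|\frac1N\,\mathbb E\sum_i\chi_i(h_i+x)^+\Big|\,dt\le4\sqrt{c\delta}+o(1). \tag{8}$$

*Proof.* Let $\Phi(t,\delta)=\mathbb EH^*/N$ and $D(z)=N^{-1}\sum_i\chi_i\mathbf 1\{h_i>z\}$. Differentiating with respect to the Poisson means and using Eq. (1) gives

$$\partial_t\Phi=\frac c2\,\mathbb E\int_0^\gamma D(z)^2dz-O(1/N). \tag{9}$$

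The error comes from the diagonal terms. Thus $\Phi$ is nondecreasing in $t$, up to $o(1)$.

With a common vertex weight $w$, the limiting optimum is $wF(\gamma/w)$. This function is convex in $w$. Its right and left derivatives at $w=1$ are $1-\rho(\gamma-)$ and $1-\rho(\gamma+)$. Consequently,

$$\Phi(0,\delta)\ge F+\delta J/2-o(1),\qquad\Phi(1,\delta)\le F+\delta+o(1).$$

By monotonicity, $\Phi(t,\delta)\ge F+\delta J/2-o(1)$ and $\Phi(t,0)\le F+o(1)$. Using $S^*$ as a trial state at $\delta=0$ gives

$$\Phi(t,0)\ge\Phi(t,\delta)-\frac\delta N\,\mathbb E\sum_{i\in S^*}\chi_i,$$

which proves Eq. (7). Integrating Eq. (9) also gives

$$\int_0^1\mathbb E\int_0^\gamma D(z)^2\,dz\,dt\le\frac{2\delta}c+o(1). \tag{10}$$

To prove Eq. (8), fix $i\in V_+$ and $j\in V_-$. Change their labels to $\chi_i=a$ and $\chi_j=-a$, where $a\in[-1,1]$. Change their weights to $1+x-\omega_i$ and $1-\omega_j$, now allowing $x\in[-2,1]$. Let $\mu(t,a,x)$ be the expected optimum of this system.

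Equation (9) holds for real labels and arbitrary bounded weights, and the modification changes the optimum by $O(1)$. Hence Eq. (10) holds in the modified system, uniformly in $a$ and $x$. By Eq. (1),

$$\partial_a\mu=-c(1-t)\,\mathbb E\int_{u_j}^{u_i}D(z)\,dz+O(1/N).$$

The Cauchy–Schwarz inequality and Eq. (10) now give

$$\int_0^1|\mu(t,1,x)-\mu(t,-1,x)|\,dt\le2\sqrt{2c\delta}+o(1). \tag{11}$$

At $x=-2$, no maximizer contains $i$. Therefore $\mu(t,1,x)-\mu(t,1,-2)$ is within $2\delta$ of the value of $\mathbb E(h_i+x)^+$ in the original coupled system. Exchanging the names of $i$ and $j$ shows that $\mu(t,-1,x)-\mu(t,-1,-2)$ is within $2\delta$ of $\mathbb E(h_j+x)^+$. The expression inside the absolute value in Eq. (8) is half the difference of these two expectations. Applying Eq. (11) at $x$ and at $-2$ completes the proof. ∎

## V. LOW-LYING EXCITATIONS

Outside $U$, the field $h_i$ determines whether $i\in S^*$. By Lemma 6, a jump must therefore come from $U$. In this section we assume $t\le c^{-3}$ and determine the structure of this set.

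### A. Absence of distant ties

**Lemma 7.** *There is a sequence $\eta_n\to0$, independent of $t$, $\delta$ and $\varepsilon$, such that*

$$\mathbb P\big(|S\triangle S^*|>\theta N\text{ for some }S\in\mathcal G\big)\le\eta_n+32cK\varepsilon+o(1).$$

*Proof.* Let $\mathcal E_\pm$ be the event that at most $\theta N$ vertices of $V_\pm$ have $h_i>\varepsilon$. If neither event occurs, any two members of $\mathcal G$ share more than $\theta N$ vertices in each block. By Lemma 5, w.h.p. they then differ in at most $\theta N/2$ vertices of each block. It remains to bound $\mathbb P(\mathcal E_+)$, since the argument for $\mathcal E_-$ is the same.

Let $L$ be the number of impurities in $S^*\cap V_+$. We first show that $L$ tends to be small on $\mathcal E_+$. If $i$ is an impurity with $h_i>\varepsilon$, resetting $\omega_i$ to zero leaves $\mathcal G$ unchanged. Hence

$$\mathbb P(\omega_i>0,\ h_i>\varepsilon,\ \mathcal E_+)\le\frac K{N-K}\,\mathbb P(h_i>\varepsilon,\ \mathcal E_+).$$

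Moreover, $h_i+\omega_i$ does not depend on $\omega_i$, so $\mathbb P(\omega_i>0,\ 0\le h_i\le\varepsilon)\le K^2\varepsilon/N$. Summing over $V_+$ gives

$$\mathbb E[L;\mathcal E_+]\le(1+o(1))K\theta\,\mathbb P(\mathcal E_+)+K^2\varepsilon/2.$$

Since $8K\theta/n=16/\ell<1/2$, Markov's inequality yields

$$\mathbb P(\mathcal E_+)\le2\,\mathbb P(L\le n/8)+16cK\varepsilon \tag{12}$$

for large $N$.

We next show that $L\le n/8$ is unlikely. Let $H_0$ be the objective function without impurities. Enlarge that system by $n$ new vertices in $V_+$, with the weight $w=1+\delta$ of this block and the same edge means $\lambda_{ij}$. Each old vertex of $V_+$ independently receives a new edge with probability at most $2cn/N=K/N$. We may therefore couple the new edges with the impurities, independently of $G$, so that every such vertex is an impurity.

The following events hold with probability tending to one as $N\to\infty$ and then $n\to\infty$:

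- No two new vertices are adjacent, and no old vertex receives two new edges.
- At most $n/8$ new edges end in $V_-$. Their mean number is $ntc/2$.
- $\sum_i\omega_i\le2$, so that $H_0(S^*)\ge H_0^*-2$.

If also $L\le n/8$, at least $3n/4$ new vertices have no neighbor in $S^*$. The enlarged optimum is then at least $H_0^*-2+3nw/4$. A set containing $k$ new vertices has value at most $H_0^*+kw$. For large $n$, every maximizer of the enlarged system thus contains at least $n/2$ new vertices.

On the other hand, choose a maximizer of the enlarged system uniformly at random. By Sec. IV A, it occupies w.h.p. at most one tenth of the enlarged block. The vertices of this block are exchangeable. The probability that the chosen set contains at least $n/2$ new vertices is therefore at most $2^n10^{-n/2}+o(1)$.

Thus $\limsup_N\mathbb P(L\le n/8)\to0$ as $n\to\infty$, uniformly in $t$ and $\delta$. Equation (12) completes the proof. ∎

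### B. Soft sets of covered vertices

For a set $A$ disjoint from $S^*$, let $\partial A$ be its set of neighbors in $S^*$. Let $\partial_0A$ consist of those neighbors that are isolated in $G[S^*]$. Two vertices of $A$ are *linked* if they are joined by a path with at most two interior vertices, all in $S^*$.

Put $R=2+2/\gamma_1$. A nonempty set $A$ disjoint from $S^*$ is *soft* if it is connected under links and

$$|A|\le2\theta N,\qquad|\partial_0A|\le R|A|.$$

A randomly attached vertex has about $2\ell$ neighbors in $S^*$, so soft sets should be rare. The next lemma proves this for the true ground state.

**Lemma 8.** *For every $k\ge1$,*

$$\mathbb E\Big[\mathbf 1\{S^*\text{ typical}\}\sum_{A\text{ soft},\ |A|=k}4^{|A|+|\partial A|}\Big]\le\frac Nc\Big(\frac{\ell^C}c\Big)^k.$$

*Proof.* Fix $A$ with $|A|=k\le2\theta N$. Let $S$ be the first maximizer of $H$ among the sets disjoint from $A$. If $A\cap S^*=\emptyset$, then $S^*=S$. But $S$ and $G[S]$ are determined by the weights and by $G-A$, so they are independent of the edges meeting $A$. We condition on the weights and on $G-A$, assume that $S$ is typical, and evaluate softness relative to $S$. This gives an upper bound.

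If $A$ is connected under links, $G$ contains a tree $T$ whose vertices are those of $A$ and at most $2k$ vertices of $S$. Root it in $A$. There are at most $C^k$ rooted plane trees on at most $3k$ vertices with $k$ positions marked, and $k!$ ways to place $A$ in these positions. In the expected number of embeddings, the nonroot vertices contribute the following factors:

- A vertex of $A$ contributes at most $2c/N$.
- A vertex of $S$ with parent in $A$ contributes at most $2c|S|/N\le5\ell$.
- A vertex of $S$ with parent in $S$ contributes at most $2/\gamma_1\le5\ell$.

The expected number of trees is thus at most

$$C^k\,k!\,(2c/N)^{k-1}(5\ell)^{2k}. \tag{13}$$

Condition on the presence of a given $T$. Each $v\in S\setminus T$ is independently adjacent to $A$ with probability $1-e^{-\lambda_v}$, where $\lambda_v=\sum_{i\in A}\lambda_{iv}\le4/\ell$. Among these neighbors, let $Y_0$ count those that are isolated in $G[S]$, and let $Y_1$ count the others. The two counts are independent.

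At most $4\theta N$ vertices of $S$ are nonisolated. Hence $\mathbb EY_1\le8k/\ell$, and $\mathbb E4^{Y_1}\le e^{24k/\ell}$. Each block contains at least $(\alpha/2-9\theta)N$ isolated vertices of $S$ outside $T$. Therefore

$$\mathbb EY_0\ge(1-2/\ell)\,k\,(c\alpha-18/\ell).$$

Markov's inequality for $\ell^{-Y_0}$ and Eq. (3) give

$$\mathbb P(Y_0\le Rk)\le\ell^{Rk}e^{-(1-1/\ell)\mathbb EY_0}\le\big(C\ell^{R+2}/c^2\big)^k. \tag{14}$$

If $A$ is soft, then $Y_0\le Rk$ and $|\partial A|\le(R+2)k+Y_1$. Multiply Eqs. (13) and (14) by $4^{(R+3)k}e^{24k/\ell}$, and sum over the at most $N^k/k!$ choices of $A$. This gives the claim. ∎

Put $\Xi=2\ell^C/c^2$. Summing Lemma 8 over $k$ gives

$$\mathbb E\Big[\mathbf 1\{S^*\text{ typical}\}\sum_{A\text{ soft}}4^{|A|+|\partial A|}\Big]\le\Xi N. \tag{15}$$

The lemma also shows that w.h.p. no soft set has more than $\theta N$ vertices.

### C. Clusters of nearly vanishing fields

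Let $\Omega$ be the event that $S^*$ is typical, no soft set has more than $\theta N$ vertices, and $|S\triangle S^*|\le\theta N$ for all $S\in\mathcal G$. We have shown that

$$\mathbb P(\Omega^{\rm c})\le\eta_n+32cK\varepsilon+o(1). \tag{16}$$

**Lemma 9.** *On $\Omega$, every vertex of $U\setminus S^*$ belongs to a soft set. Suppose in addition that $\varepsilon+\delta+1/K<\operatorname{dist}(1,\gamma\mathbb Z)$. Then, for every component $W$ of $G[U]$, the set $A=W\setminus S^*$ is soft and $W\subset A\cup\partial A$.*

*Proof.* Call a nonempty connected set $X$ an *excitation* if $S^*\triangle X\in\mathcal G$. The change in $H$ caused by flipping a set of vertices is the sum of the changes caused by its components, and each of these is nonpositive. Hence $U$ is the union of the excitations. On $\Omega$, each excitation has at most $\theta N$ vertices.

For an excitation $X$, write $A=X\setminus S^*$, $B=X\cap S^*$ and $S'=S^*\triangle X$. We claim two properties.

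(i) *If $|X|\ge2$, then $B\subset\partial A$.* Otherwise, some $v\in B$ has a neighbor in $B$ and none in $A$. Optimality of $S^*$ gives $w_v\ge\gamma\deg_{S^*}(v)$. Adding $v$ to $S'$ would therefore increase $H$ by at least $\gamma>\varepsilon$, which is impossible.

(ii) *For every $A'\subset A$, we have $|\partial_0A\setminus\partial_0A'|\le R\,|A\setminus A'|$.* We may assume that $k=|A\setminus A'|\ge1$. Let $Z=\partial_0A\setminus\partial_0A'$. The vertices of $Z\setminus B$ lie in $S'$ and are adjacent to $A\setminus A'$, so there are at most $2k/\gamma_1$ of them. The vertices of $Z\cap B$ have no neighbors in $S^*\cup A'$. Replacing $A\setminus A'$ by $Z\cap B$ in $S'$ therefore increases $H$ by at least $0.9|Z\cap B|-1.1k$. This is at most $\varepsilon$, so $|Z\cap B|\le2k$. This proves (ii).

Now let $W'$ be a connected union of excitations, each of which has $A\ne\emptyset$. By (i), every vertex of $W'$ lies in $W'\setminus S^*$ or is adjacent to it. Hence $W'\setminus S^*$ is connected under links.

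Add the excitations one at a time, keeping the union connected. At each step apply (ii), taking $A'$ to be the part of $A$ already included. This preserves the inequality $|\partial_0(\cdot)|\le R|\cdot|$ for the part of the union outside $S^*$. If this part has at most $\theta N$ vertices before a step, it has at most $2\theta N$ afterward. It is then soft, and so on $\Omega$ it again has at most $\theta N$ vertices. By induction, $W'\setminus S^*$ is soft.

Taking a single excitation proves the first assertion. By (i), an excitation with $A=\emptyset$ is a single vertex $v$ with $0\le w_v-\gamma\deg_{S^*}(v)\le\varepsilon$. The additional hypothesis excludes this case, and we may then take $W'=W$. ∎

## VI. SIZE OF THE JUMPS

We now prove Theorem 3 by combining Secs. IV and V. The main point is that a small cluster of $U$ is usually exactly half covered, so it does not contribute to the density difference between the blocks.

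Fix $\eta>0$ and write $p=p(\gamma)$. Choose the parameters in the following order.

1. Choose an integer $m\ge1$ with $2^{-m}\Xi\le\eta$. Let $d>0$ be the smallest nonzero value of $|a-\gamma a'|$ over integers $a,a'$ with $|a|\le m$.
2. Choose $0<t_0\le c^{-3}$ with $mct_0\le\eta$.
3. Choose $n$ large and then $\varepsilon$ small, so that $\eta_n+32cK\varepsilon\le\eta$ and $1/K+2\varepsilon<d$.
4. Let $0<\delta\le\min(c^{-2},\varepsilon/(2m))$.

### A. Noninteger $1/\gamma$

In this case $\operatorname{dist}(1,\gamma\mathbb Z)\ge d$, so both assertions of Lemma 9 apply. Define

$$f(h)=\frac{(h+\varepsilon)^+-(h+\varepsilon/2)^++(h-\varepsilon/2)^+-(h-\varepsilon)^+}{\varepsilon}.$$

This function equals $0$ for $h\le-\varepsilon$, equals $1/2$ for $|h|\le\varepsilon/2$, and equals $1$ for $h\ge\varepsilon$. Hence

$$\sum_{i\in S^*}\chi_i-\sum_i\chi_if(h_i)=\sum_W\sum_{i\in W}\chi_i\big[\mathbf 1\{i\in S^*\}-f(h_i)\big], \tag{17}$$

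where $W$ runs over the components of $G[U]$. Each component contributes at most $|W|$.

Suppose that $W$ has fewer than $\min(p,m)$ vertices, is bipartite, contains no impurity, and lies in one block. We show that its contribution is zero.

For $Z\subset W$, let $H_W(Z)$ be the change in $|S|-\gamma e(S)$ when $S^*$ is replaced by $(S^*\setminus W)\cup Z$. Then $H_W(Z)=a-\gamma a'$, where $a=|Z|-|S^*\cap W|$ and $a'$ is an integer. The change in the weighted function $H$ differs from this by at most $m\delta\le\varepsilon/2$. Since $d>2\varepsilon$, it follows that $H_W\le0$, and that the new state belongs to $\mathcal G$ exactly when $H_W(Z)=0$.

Every vertex of $W$ is flipped by an excitation inside $W$, and thus by a zero of $H_W$. Therefore $|h_i|\le\varepsilon/2$ and $f(h_i)=1/2$ throughout $W$.

After the variables on one color class of $W$ are complemented, $H_W$ is supermodular. In these variables, its maximizers are closed under unions and intersections. Every variable takes both values among the maximizers, so the full and empty configurations are maximizers. In the original variables, both color classes are therefore zeros of $H_W$.

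Finally, $a=\gamma a'$ and $|a|<p$ imply $a=0$. Both color classes thus have size $|S^*\cap W|$, which must equal $|W|/2$. The contribution of $W$ to Eq. (17) vanishes, as claimed.

The other components are bounded as follows, for $t\le t_0$.

- If $|W|\ge\min(p,m)$, then $|W|\le(2^{-p}+2^{-m})4^{|W|}$. By Lemma 9 and Eq. (15), the expected contribution of these components on $\Omega$ is at most $(2^{-p}\Xi+\eta)N$.
- Components with fewer than $m$ vertices that meet both blocks contain an edge between the blocks. Their expected total size is at most $mtcN/4\le\eta N$.
- Components with fewer than $m$ vertices that contain an odd cycle or an impurity have expected total size $O(1)$.

On $\Omega^{\rm c}$ we bound the right side of Eq. (17) by $N$. Equations (7), (16) and (17) now give

$$\frac{J(\gamma)}2\le\frac1N\,\mathbb E\sum_i\chi_if(h_i)+2^{-p}\Xi+3\eta+o(1).$$

Average over $t\in[0,t_0]$ and let $N\to\infty$, using bounded convergence. Applying Eq. (8) to the four terms of $f$ gives

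$$\frac{J(\gamma)}2\le\frac{16\sqrt{c\delta}}{\varepsilon t_0}+2^{-p}\Xi+3\eta.$$

Letting $\delta\to0$ and then $\eta\to0$ proves $J(\gamma)\le2^{1-p}\Xi$.

### B. Integer $1/\gamma$

Here $p=1$, and we use $f(h)=[(h+\varepsilon)^+-h^+]/\varepsilon$. We have $f(h_i)=\mathbf 1\{i\in S^*\}$ unless $i\in U\setminus S^*$. By the first assertion of Lemma 9 and Eq. (15),

$$\mathbb E\big[\,|U\setminus S^*|\,;\Omega\big]\le\Xi N.$$

The same averaging and limits give $J(\gamma)\le2\Xi$. Enlarging $C$ to absorb the numerical factors completes the proof of Theorem 3. ∎

## VII. CONCLUSION

The devil's staircase of the relaxed MVC problem can be either complete or incomplete. When the problem decomposes into finite clusters, the jumps account for the whole rise of the cover ratio. At large mean degree, on any fixed interval of penalties in $(0,1]$, they account for a vanishing fraction of it. The remainder is a continuous rise.

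Theorem 2 suggests an interpretation. The density of edges inside the uncovered set is reduced by the factor $e^{-\gamma y}$, as if the system were at inverse temperature $y\simeq\ln c$. This is the role of the reweighting parameter in the zero-temperature cavity method with replica symmetry breaking [23]. In that picture, the continuous rise comes from repeated switches between distant ground states whose cover ratios differ by $o(1)$. The proofs do not use this interpretation.

Two questions remain open. We have not determined whether the continuous part is absolutely continuous. We have also not located the boundary between the complete and incomplete regimes. It is natural to conjecture that it coincides with the zero-temperature limit of replica symmetry studied in Ref. [3].

## APPENDIX A: OVERLAPS OF NEARLY OPTIMAL SETS

### 1. The pair exponent

Two independent uniform sets of size $sN$ have intersection of size $zN$ with probability $e^{-N\Lambda(z)+o(N)}$, where

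$$\Lambda(z)=\phi(s)-s\,\phi\Big(\frac zs\Big)-(1-s)\,\phi\Big(\frac{s-z}{1-s}\Big)\ge0.$$

Put $g(z)=cz^2/2-\Lambda(z)$ and $\theta'=\theta/4$. Suppose that $|s-\alpha|\le c^{-1-\kappa}$ for some fixed $\kappa>0$, so that $\psi(s)=o_c(1/c)$. We claim that, for large $c$,

$$g(z)\le30cs^4\quad(0\le z\le\theta'),\qquad g(z)\le-\frac1{12c}\quad(\theta'\le z\le s-\theta'). \tag{A1}$$

The probability of the intersection size $zN$ is at most $\binom{sN}{zN}s^{zN}$. Hence

$$g(z)\le z\big[\ln(es^2/z)+cz/2\big].$$

For $\theta'\le z\le s/2$, the bracket is at most $-(1/2-o_c(1))\ell$. For $e^2s^2\le z\le\theta'$, it is negative. For $z\le e^2s^2$, we use instead $g(z)\le cz^2/2\le30cs^4$.

In the remaining range, write $z=s-x$ with $\theta'\le x\le s/2$. The inequality $\phi(u)\le u\ln(e/u)$ gives

$$g(s-x)\le-\psi(s)+x\Big[\ln\frac{e^2s}{x^2}-\frac{3cs}4\Big].$$

The bracket is again at most $-(1/2-o_c(1))\ell$. Since $\theta'\ell=1/(4c)$, Eq. (A1) follows.

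### 2. Proof of Lemma 5

Apply Eq. (6) with $\gamma=\gamma_1$. W.h.p., each set in the lemma satisfies

$$(s-\alpha)^2\le\tau s^2+2yc^{-9/4}+o(1).$$

Hence $|s-\alpha|\le c^{-1-\gamma_1/9}$ for large $c$. Also, $\gamma_1e(S)/N\le s-\alpha+c^{-5/4}$. Both $|s-\alpha|$ and $e(S)/N$ are therefore at most $r=c^{-1-\gamma_1/10}=o_c(\theta)$.

Each such $S$ contains an independent set of size $\lfloor s_0N\rfloor$, where $s_0=\alpha-2r$. This subset omits at most $3rN+1$ vertices of $S$. The expected number of pairs of independent sets of this size with intersection $zN$ is

$$\exp\!\big(N[2\psi(s_0)+g(z)]+o(N)\big).$$

By Eq. (A1), w.h.p. there is no such pair with $\theta'\le z\le s_0-\theta'$. It follows that $|S\cap S'|\le(\theta'+6r)N+O(1)$ or $|S\triangle S'|\le(2\theta'+6r)N+O(1)$. Both bounds are less than $\theta N$. ∎

## APPENDIX B: LOWER BOUND ON $F$

We combine the second-moment method with concentration, as in Frieze's argument [8]. For independent sets, pairs of nearly equal sets limit the accuracy of Ref. [9] to about $c^{-3/2}$. Here an expansion condition removes these pairs, and the error becomes small enough for every fixed $\gamma<1$.

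Let $\gamma\in[\gamma_1,\gamma_2]\subset(0,1)$ and fix $\eta\in(0,1)$. Write $b=b(\gamma)=c^{-1-\gamma+o_c(1)}$, and set

$$s=\alpha+b\Big(\gamma+\frac{1-\eta}y\Big),\qquad b_s=\frac{\tau cs^2}2=b\,\big(1+O(b/\alpha)\big).$$

Since $\psi(s)=-y(s-\alpha)+O(cb^2)$, we have

$$\psi(s)+(1+\gamma y)b_s=(\eta+o_c(1))\,b, \tag{B1}$$

$$s-\gamma b_s=\alpha+(1-\eta+o_c(1))\,b/y. \tag{B2}$$

### 1. Truncation

Put $\kappa=(1-\gamma_2)/2$, $\xi=c^{-2+\kappa}$ and $Q=3/\gamma_1$. Then $\phi(\xi)=o_c(b)$. Call a set $S$ of size $\lfloor sN\rfloor$ *good* if $|e(S)-b_sN|\le N^{2/3}$ and the following hold for every $A$ with $\xi N\le|A|\le\theta'N$:

(a) If $A\subset S$, at most $Q|A|$ edges of $G[S]$ meet $A$.

(b) If $A\cap S=\emptyset$, then $A$ has more than $(Q+1)|A|$ neighbors in $S$.

Let $\mathcal Z=\sum_{S\text{ good}}\tau^{e(S)}$. Weighting the graph distribution by $\tau^{e(S)}$ multiplies the edge means inside $S$ by $\tau$ and leaves the other means unchanged. We check that $S$ is good w.h.p. under the weighted distribution.

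The condition on $e(S)$ follows from Chebyshev's inequality. For a given $A$ of size $k$, the count in (a) is Poisson with mean at most $kcs\tau$. It exceeds $Qk$ with probability at most

$$(ecs\tau/Q)^{Qk}\le c^{-(3-o_c(1))k}.$$

The count in (b) is binomial with mean $(2+o_c(1))\ell k$. As in Eq. (14), it is at most $(Q+1)k$ with probability at most $c^{-(2-o_c(1))k}$. There are at most $(ec^{2-\kappa})^k$ sets of size $k\ge\xi N$, so a union bound applies. Equation (5) now gives

$$\mathbb E\mathcal Z=\exp\!\big(N[\psi(s)+b_s]+o(N)\big).$$

### 2. Second moment

We divide the pairs $(S,S')$ of good sets according to the size of $A=S'\setminus S$.

Pairs with $|A|<\xi N$ contribute at most

$$\mathbb E\mathcal Z\cdot\exp\!\big(N[2\phi(\xi)-\gamma yb_s]+o(N)\big)$$

to $\mathbb E\mathcal Z^2$. By Eq. (B1), this is at most $(\mathbb E\mathcal Z)^2$.

There are no pairs with $\xi N\le|A|\le\theta'N$. Indeed, $A$ has at most $|A|$ neighbors in $S\setminus S'$. By (a) for $S'$, it has at most $Q|A|$ neighbors in $S\cap S'$. This contradicts (b) for $S$.

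For the remaining pairs, we drop the requirement of goodness. If $|S\cap S'|=zN$, then

$$\frac{\mathbb E\,\tau^{e(S)+e(S')}}{\mathbb E\,\tau^{e(S)}\;\mathbb E\,\tau^{e(S')}}=\exp\!\Big[(1-\tau)^2\frac cN\binom{zN}2\Big]\le e^{Ncz^2/2}.$$

Here $z\le s-\theta'$, so Eq. (A1) applies. Combining the three cases gives

$$\mathbb P(\mathcal Z>0)\ge\frac{(\mathbb E\mathcal Z)^2}{\mathbb E\mathcal Z^2}\ge e^{-30cs^4N-o(N)}.$$

If $\mathcal Z>0$, then $H^*\ge(s-\gamma b_s)N-o(N)$. Suppose that $x=s-\gamma b_s-F$ is positive. Equation (2) then implies $x^2/(2F+x)\le30cs^4$. Since $2F+x\le2s$,

$$x\le\sqrt{60cs^5}=c^{-2+o_c(1)}=o_c(b/y).$$

Together with Eq. (B2), this gives $F\ge\alpha+(1-\eta-o_c(1))\,b/y$. All estimates are uniform for $\gamma\in[\gamma_1,\gamma_2]$, and $\eta$ is arbitrary. ∎

## References

[1] A. E. Smith and D. W. Coit, Penalty functions, in *Handbook of Evolutionary Computation* (1997).

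[2] A. Lucas, Ising formulations of many NP problems, Front. Phys. **2**, 5 (2014).

[3] A. Dote and K. Hukushima, Effect of constraint relaxation on the minimum vertex cover problem in random graphs, arXiv:2311.13237.

[4] M. Weigt and A. K. Hartmann, Minimal vertex covers on finite-connectivity random graphs: A hard-sphere lattice-gas picture, Phys. Rev. E **63**, 056127 (2001).

[5] P. N. Timonin, Ferrimagnetism of dilute Ising antiferromagnets, arXiv:1301.4754, and references therein.

[6] S. Aubry, The twist map, the extended Frenkel–Kontorova model and the devil's staircase, Physica D **7**, 240 (1983).

[7] P. Bak and R. Bruinsma, One-dimensional Ising model and the complete devil's staircase, Phys. Rev. Lett. **49**, 249 (1982).

[8] A. M. Frieze, On the independence number of random graphs, Discrete Math. **81**, 171 (1990).

[9] V. Dani and C. Moore, Independent sets in random graphs from the weighted second moment method, arXiv:1011.0180.

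[10] A. Coja-Oghlan and C. Efthymiou, On independent sets in random graphs, arXiv:1007.1378.

[11] N. Fountoulakis, R. J. Kang, and C. McDiarmid, Largest sparse subgraphs of random graphs, arXiv:1203.0132.

[12] J. Ding, A. Sly, and N. Sun, Maximum independent sets on random regular graphs, Acta Math. **217**, 263 (2016).

[13] OpenAI, The Mézard–Parisi formula for diluted spin glasses, preprint, github.com/openai/math (2026).

[14] D. Panchenko, The Mézard–Parisi formula, arXiv:2610.39545.

[15] F. Guerra and F. L. Toninelli, The thermodynamic limit in mean field spin glass models, Commun. Math. Phys. **230**, 71 (2002).

[16] S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. **111**, 535 (2003).

[17] M. Bayati, D. Gamarnik, and P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Ann. Probab. **41**, 4080 (2013).

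[18] J. Salez, The interpolation method for random graphs with prescribed degrees, arXiv:1404.6647.

[19] D. Gamarnik and M. Sudan, Limits of local algorithms over sparse random graphs, Ann. Probab. **45**, 2353 (2017).

[20] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica **7**, 105 (1987).

[21] S. Boucheron, G. Lugosi, and P. Massart, A sharp concentration inequality with applications, Random Struct. Algorithms **16**, 277 (2000).

[22] P. G. Gazmuri, Independent sets in random sparse graphs, Networks **14**, 367 (1984).

[23] M. Mézard and G. Parisi, The cavity method at zero temperature, J. Stat. Phys. **111**, 1 (2003).
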